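# A Cube-Root Law for Passive Optimization Protocols in Open Multi-Agent Systems of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open network, arrivals, departures and link changes interrupt the computation that the agents carry out together. This article asks how frequent such events may be when the graph is only known to be connected and of bounded degree. Consider a network of order $N$ agents in which events of bounded size are at least $\tau$ rounds apart. For $\tau\ge N^{1/3}$, we give a damped version of Open ADMM, tuned to $N$ and $\tau$, whose normalized optimality gap is eventually $O((N^{1/3}/\tau)^{1/3}+1/N)$ at every agent and every round. This holds for all convex Lipschitz costs on a compact convex set, and convergence is exact if the events stop. Conversely, if $\tau=O(N^{1/3})$, the iterates of every anonymous *passive* protocol have a worst-case error bounded away from zero, already for averaging on a ring. Passive protocols may be nonlinear and have arbitrary memory, and they include both Open ADMM and the new algorithm. Within this class, the error can therefore vanish if and only if $\tau/N^{1/3}\to\infty$. As a by-product, a linear iteration averages $N$ numbers in $O(N^{3/2})$ rounds per digit on connected bounded-degree graphs in which a bounded number of links change at every round.

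## I. Introduction

Sensors fail and are replaced, phones enter and leave a training task, and robots lose some neighbors while finding others. In these *open* multi-agent systems, each event changes both the problem to be solved and the graph over which it is solved. A designer needs to know how much of this *churn* an algorithm can tolerate.

The literature provides stability results for consensus [2] and for gradient methods [3], [6], regret bounds [4], [5], and performance limits for averaging under random replacements [7]. Our starting point is the work of Deplano, Bastianello, Franceschelli and Johansson [1]. They introduced open operators and Open ADMM in order to bound the error at each time, for convex costs, on graphs that are merely connected. Their theorem assumes a paracontraction constant that is valid for all the graphs visited. Its error bound grows with the network size and does not tend to zero as events become rare. It thus leaves open at which rates of churn connectivity is enough for accurate tracking.

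Known averaging times suggest a guess. With one event every $\tau$ rounds, $N$ agents can be renewed in $N\tau$ rounds, so information should be mixed faster than that. Linear averaging on time-varying graphs takes $O(N^2)$ rounds [8], which suggests $\tau\gg N$. A fixed graph allows $O(N)$ rounds [9], but even slow changes can defeat acceleration [10]. A common remedy is to exploit the periods in which the network is stable [11], [12]. The resulting time $O(N+N^2/\tau)$ of [12] suggests $\tau\gg N^{1/2}$. We show that the threshold for operator splitting is $N^{1/3}$.

**Table I. Guarantees for optimization in open networks.**

| Ref. | Costs | Network | Further hypothesis | Guarantee |
|---|---|---|---|---|
| [3] | Smooth, strongly convex | Replacements only | Minimizers in a ball | Bounded distance |
| [4], [5] | Convex, Lipschitz | Jointly vertex-connected | Conditions on the size | Regret |
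| [1] | Convex | Connected | Uniform paracontractivity, bounded departures | Bounded distance |
| [6] | Smooth, strongly convex | Directed, uniformly mixing | Announced departures | Bounded distance |
| This work | Convex, Lipschitz, compact domain | Connected, bounded degree | $N$ and $\tau$ known | Gap at every agent, vanishing if $\tau\gg N^{1/3}$ |

The **first contribution** is a limit on the tolerable churn (Theorem 1). It applies to every anonymous protocol that alternates a passive local step, such as a proximal step, with a nonexpansive exchange over the links. Memory and message size are unrestricted.

The **second contribution** is an algorithm in this class that works above the limit on all connected graphs of bounded degree (Theorems 2 and 3). It is deterministic, has constant parameters, and needs no notice of departures. Its analysis uses no smoothness, strong convexity or paracontractivity. The two contributions together identify the threshold with no logarithmic loss (Corollary 1).

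The **third contribution** is a linear averaging iteration that needs $O(\sqrt b\,N^{3/2})$ rounds per digit on connected bounded-degree graphs in which at most $b$ links are created per round (Theorem 4). To our knowledge, no subquadratic bound was known for a linear iteration in this setting, even for constant $b$.

Several ingredients come from earlier work. The undamped iteration is that of [1], [15], written in the form of [16]. ADMM was related to lifted Markov chains in [17], and passivity was used for distributed optimization in [18]. Clipped link variables appear in [19], and damping by a range of relaxation times is classical for seismic waves [20]. The upper bound follows the principle that observability of a wave implies its decay [21]. The lower bound borrows the doubling of variables from [22], and the idea that random velocity flips make transport diffusive from [23].

*Structure of the manuscript:* Section II defines passive protocols and proves the lower bound. Section III states the problem, presents the algorithm and analyzes it. Section IV treats consensus and learning, and Section V concludes. The remaining proofs are in the Appendix.

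## II. Passive Open Operators: A Limit on the Tolerable Churn

In this section the graph is always a ring of $n$ agents. Agent $i$ has a signal $u^i_k\in[-1,1]$ and the cost $\frac12(y-u^i_k)^2$, so the optimal solution at round $k$ is the average signal $\bar u_k$. An *event* is a change of agents, links or signals between two rounds. The letters $C$ and $c$ denote positive absolute constants.

### A. Passive protocols

The state of an agent is $x=(x^{\rm P},x^{\rm L},x^{\rm R})\in\mathcal H_0\times\mathcal H_1\times\mathcal H_1$, where $\mathcal H_0,\mathcal H_1$ are real Hilbert spaces. The first component is private, and the other two are attached to the agent's links. Let $J$ exchange $x^{\rm L}$ and $x^{\rm R}$.

**Definition 1 (Passive protocol).** A protocol is *passive* if each round consists of a local step followed by a link step, and the following conditions hold.

- **(P1)** The local step maps $(x,u)$ to a new state $x'$ and an *iterate* $y\in\mathbb R$. Let $g=y-u$ be the gradient at the iterate. There is $\varepsilon>0$, the same for all rounds, such that any two executions of the step satisfy
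$$\|x'-\tilde x'\|^2\le\|x-\tilde x\|^2-2\varepsilon(y-\tilde y)(g-\tilde g).\tag{1}$$
- **(P2)** The link step applies a nonexpansive map to the pair of vectors attached to each link.
- **(P3)** The protocol is anonymous. All agents and all links follow the same rules, and these commute with exchanging the two links of an agent or the two ends of a link.
- **(P4)** The local step maps $(0,0)$ to $(0,0)$, and the link step fixes $0$.
- **(P5)** At an event, only agents whose links change may modify their states. An agent with signal $0$ starts from state $0$, and it does not increase the norm of its state when its links change.

The rules may depend on the round, on $n$ and on $\tau$. The protocol is *zero-initialized* if the last sentence of (P5) holds for every signal.

**Example 1.** Open ADMM [1] is passive for every relaxation $\alpha\in(0,1)$ and penalty $\rho>0$. Put $m^{ij}=2\rho y^i-x^{ij}$. The optimality condition of the proximal step is $g^i=\sum_j(x^{ij}-\rho y^i)$. Hence
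$$\sum_j(m^{ij})^2=\sum_j(x^{ij})^2-4\rho y^ig^i,$$
and the same identity holds for differences. Let the local step store $(\sqrt{1-\alpha}\,x^{ij},\sqrt\alpha\,m^{ij})$ on each link. Then (1) holds with $\varepsilon=2\alpha\rho$. The link step $x^{ij}\leftarrow(1-\alpha)x^{ij}+\alpha m^{ji}$ is nonexpansive, with unused coordinates padded by zeros. New links start at $\rho u^i$, which gives (P5).

### B. A lower bound for all passive protocols

**Theorem 1.** *Let $n\ge15$ and $k_0\ge\tau\ge1$ be integers, and put $W=2n\tau$. For every passive protocol there is a run on rings of $n$ agents, with events only at rounds $k_0,k_0+\tau,\dots$, such that*
$$\Big(\frac1{nW}\sum_{k=k_0}^{k_0+W-1}\sum_i(y^i_k-\bar u_k)^2\Big)^{1/2}\ge c\,\min\Big\{1,\frac{n^{2/3}}{\tau^2}\Big\}.\tag{2}$$
*Each event creates at most four links and changes at most five signals. For a zero-initialized protocol, the run can be chosen so that every agent keeps its signal and each event replaces one agent.*

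*Proof.* We compare two random runs, A and B. Index the positions on the ring by $j\in\mathbb Z_n$, and put
$$\theta=2\pi/n,\qquad m=\lfloor n^{2/3}/3\rfloor\ge2,\qquad\kappa=m/n.$$
All signals are zero before $k_0$, and therefore all states are zero too. Each of the $2n$ events consists of two independent operations.

- (a) The agent at a uniformly random position $j$ receives the signal $\cos\theta j$ in run A, and the signal $1$ in run B.
- (b) A uniformly random arc of $m$ agents is reversed by replacing its two boundary links. The signals of the four agents at these links are set to zero.

For the last assertion of the theorem, (a) replaces the agent and (b) changes no signal. The argument below covers both versions.

An agent lies in the arc with probability $\kappa$. Its displacement $d$ is then symmetrically distributed, with $|d|<m$. Thus $\chi=\mathbb E\cos\theta d$ satisfies
$$0\le\kappa(1-\chi)\le\kappa\theta^2m^2/2\le1/n,\qquad\chi\ge0.\tag{3}$$
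The expected signal at position $j$ is $a_k\cos\theta j$ in A and $a_k'$ in B. An event maps each of these amplitudes $a$ to $(1-1/n)a+1/n$, and then multiplies it by a factor in $[1-5/n,1]$. The result is at least $(1-6/n)a+2/(3n)$. Both amplitudes are therefore nonnegative, and they exceed $1/10$ after the first $n$ events.

Let $e_k^2$ be the sum over the two runs of $\frac1n\sum_i\mathbb E(y^i_k-\bar u_k)^2$. Let $e^2$ be its average over the $W$ rounds, and put $U=eW$. It suffices to bound $e$ from below, and we may assume $e\le1$. Then $\sum_k(e_k+e_k^2)\le2U$.

*Step 1: a small error leaves little energy.* Rescale the norm so that $\varepsilon=1$. Define the loss of a step as $L=\|x\|^2-\|x'\|^2-2yg$. For a link step, $x$ is the pair of link vectors and $y=g=0$. Comparison with the zero state gives $L\ge0$. In both runs,
$$-\sum_iy^ig^i=\sum_i(y^i-\bar u)(u^i-2\bar u)-\sum_i(y^i-\bar u)^2\le3\sum_i|y^i-\bar u|.$$
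Events do not increase norms. Hence $\frac1n\sum_j\mathbb E\|x_j\|^2\le6U$ at all times, and the expected sum of all losses is at most $6nU$. Expanding the squares in (P1) and (P2) also gives, for any two executions of a step,
$$\langle x',\tilde x'\rangle-\langle x,\tilde x\rangle\ge-\tfrac12(L+\tilde L)-y\tilde g-\tilde yg.\tag{4}$$

*Step 2: reversals suppress the flow.* For a function $\psi$, define in run A
$$X[\psi]=\frac1n\sum_j\big(\psi(j)\,\mathbb Ex_j^{\rm P},\ \psi(j-\zeta)\,\mathbb Ex_j^{\rm L},\ \psi(j+\zeta)\,\mathbb Ex_j^{\rm R}\big).$$
Here $\zeta=\frac12$ during link steps and $\zeta=0$ otherwise, so that vectors updated together have equal weights. Let $X_0,X_c,X_s$ correspond to $\psi(j)=1,\cos\theta j,\sin\theta j$. Each has norm at most $\sqrt{6U}$. Both runs are invariant in law under $j\mapsto-j$, so
$$JX_0=X_0,\qquad JX_c=X_c,\qquad JX_s=-X_s.$$
Put $P=\|X_0\|^2+\|X_c\|^2$ and $Q=\|X_s\|^2$.

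Split each round into four *phases*: the two steps and the two changes of $\zeta$. Split each event into two phases: the reversal, and the modification of states. There are at most $6\tau$ phases per event and $6W$ in all. Primes denote values after a phase. Define
$$S=\theta\sqrt U\sum_{\text{phases}}\sqrt Q .$$

*Local and link steps.* Apply (4) to position $i$ of run A and position $j$ of an independent copy of A. By (P3), we may also apply it with the second state replaced by its image under $J$. Take expectations and sum with the nonnegative weights $(1+\cos\theta(i-j))/n^2$. The two left-hand sides become the increments of $P+Q$ and of $P-Q$.

Since $\mathbb E\bar u_k=0$ in A, we have $\frac1n\sum_j|\mathbb Ey^j|\le e_k$ and $\frac1n\sum_j|\mathbb Eg^j|\le1+e_k$. Together with Step 1, this gives
$$|Q'-Q|\le P'-P+\xi,\tag{5}$$
where the terms $\xi\ge0$ sum to at most $CU$.

*Changes of $\zeta$.* The pair $(X_c^{\rm R},X_s^{\rm R})$ is rotated through the angle $\pm\theta/2$, while $X_0$ and the private components are unchanged. Thus
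$$\|X_c'-X_c\|\le C(\theta\sqrt Q+\theta^2\sqrt U),\qquad|P'-P|=|Q'-Q|\le C(\theta\sqrt{UQ}+\theta^2U).\tag{6}$$

*Reversals.* The vector $X_0$ is unchanged, and $X_c,X_s$ are mapped by $(1-\kappa)I+\kappa\chi J$. By (3),
$$\|X_c'-X_c\|\le C\sqrt U/n,\qquad Q'\le(1-\kappa)Q.$$

*Modifications of states.* At most seven agents are involved, and their norms do not increase. The position of each of them before the event is uniform and independent of the states. Hence each of $X_0,X_c,X_s$ changes by at most $C\sqrt U/n$.

Let $V$ be the sum of $|Q'-Q|$ over all phases other than reversals. There are $2n$ events, and $0\le P\le12U$. Summing (5) and using the other three estimates gives
$$V\le C(U+S+\theta^2WU).$$
Each increment of $Q$ is reduced by the factor $1-\kappa$ at every later reversal, so $\sum_{\text{phases}}Q\le6\tau V/\kappa$. Put $\Theta=\theta^2W\tau/\kappa\ge\theta^2W$. The Cauchy–Schwarz inequality gives $S^2\le36\,\Theta UV$, and consequently
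$$S\le C(1+\Theta)U.\tag{7}$$

*Step 3: a small error requires a large flow.* Let $Z$ be the vector $X_0$ of run B, and put $\Gamma=\langle X_0+X_c,Z\rangle$. Then $|\Gamma|\le12U$. Apply (4) to position $j$ of A and position $i$ of an independent run B, with weights $(1+\cos\theta j)/n^2$.

In a local step, the weighted means of $y$ and $g$ in A are $O(e_k)$ and $-a_k/2+O(e_k)$. In B they are $a_k'+O(e_k)$ and $O(e_k)$. Apart from the losses, this step increases $\Gamma$ by at least
$$a_ka_k'/2-C(e_k+e_k^2).$$
Link steps decrease $\Gamma$ only through the losses, whose total contribution is at most $CU$. Events contribute at most $CU$, because the estimates for $X_0$ also apply to $Z$. By (6), changes of $\zeta$ contribute at most $C(S+\theta^2WU)$. Therefore (7) gives
$$\frac W{400}\le\sum_k\frac{a_ka_k'}2\le C(1+\Theta)\,eW.$$
Since $\Theta=8\pi^2\tau^2/m$, we obtain $e\ge c\min\{1,n^{2/3}/\tau^2\}$. Some realization of one of the two runs then satisfies (2). ∎

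## III. Problem of Interest and Proposed Algorithm: Damped Open ADMM

### A. Problem set-up and working assumptions

At round $k\ge0$ the agents form a graph $\mathcal G_k=(\mathcal V_k,\mathcal E_k)$ and seek a solution of
$$F_k^\star=\min_{y\in\mathcal Y}F_k(y),\qquad F_k(y)=\sum_{i\in\mathcal V_k}f^i_k(y).$$

**Assumption 1.** Each $\mathcal G_k$ is undirected and connected, has between $2$ and $N$ agents, and has degrees at most $\eta$.

**Assumption 2.** The set $\mathcal Y\subset\mathbb R^p$ is compact and convex, contains $0$, and has diameter at most $R$. Each $f^i_k$ is convex and $G$-Lipschitz on $\mathcal Y$.

**Assumption 3.** The graph and the costs change only at events, which are at least $\tau\ge1$ rounds apart. At an event, at most one agent arrives, at most $b\ge1$ links are created, and $F_k-F_{k-1}$ is $bG$-Lipschitz on $\mathcal Y$.

The last condition allows a bounded number of costs to be added, removed or replaced. It also allows all costs to drift by $O(G/N)$ in Lipschitz norm. The events may be chosen by an adversary who sees every state.

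### B. Damped Open ADMM and convergence analysis

Every agent has $\eta$ *ports*, and a link occupies one port at each end for as long as it exists. We write $a\in i$ if port $a$ belongs to agent $i$. The port at the other end of the link is $\bar a$, and $\bar a=a$ if the port is free.

Fix a power of two $\ell$. The index $s$ always ranges over the time scales $1,2,4,\dots,\ell$. Put
$$\gamma_s=\frac14\sqrt{\frac s\ell},\qquad\delta_s=\frac{\gamma_s}{2s}=\frac1{8\sqrt{s\ell}},$$
so that $\sum_s\gamma_s\le1$ and $\sum_s\delta_s\le\frac12$. Agent $i$ stores vectors $x^a,h^{a,s}\in\mathbb R^p$ for its ports, vectors $z^{i,s}\in\mathbb R^p$, and an output $\hat y^i$.

---

**Algorithm 1: Damped Open ADMM**

**Input:** a step size $\varepsilon>0$, the scale $\ell$, a cap $H\ge0$ and an averaging length $T\ge1$. Initially all variables are zero.

**At each round, each agent $i$ does the following.**

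1. If it has just arrived, it sets its variables $x,h,z$ to zero and copies $\hat y$ from any neighbor. If a link has been created or removed at port $a$, it sets all $h^{a,s}$ to zero and keeps $x^a$.
2. It computes $r^a=x^a-y^i$ for $a\in i$, where
$$y^i=\arg\min_{y\in\mathcal Y}\Big\{\varepsilon f^i_k(y)+\frac12\sum_{a\in i}\|y-x^a\|^2+\frac12\sum_s\delta_s\|y-z^{i,s}\|^2\Big\}.\tag{8}$$
3. It sends $(y^i,r^a)$ through each port $a$ and receives $(y^j,r^{\bar a})$. A free port receives its own message. It then forms
$$q^a=\tfrac12(r^a-r^{\bar a}),\qquad w^{a,s}=q^a-h^{a,s}.$$
4. It updates
$$\begin{aligned}x^a&\leftarrow\tfrac12(y^i+y^j)+q^a-\sum_s\delta_sw^{a,s},\\ h^{a,s}&\leftarrow h^{a,s}+\frac{w^{a,s}}{2s},\qquad z^{i,s}\leftarrow z^{i,s}+\frac{y^i-z^{i,s}}{2s},\end{aligned}\tag{9}$$
and projects the slowest variable $h^{a,\ell}$ onto the ball of radius $H$ about $0$.
5. It outputs $\hat y^i\leftarrow(1-1/T)\hat y^i+y^i/T$.

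---

Without damping, the first update in (9) reads $x^a\leftarrow y^j+\frac12(x^a-x^{\bar a})$. This is the update of Open ADMM with $\alpha=\frac12$, $\rho=1/\varepsilon$ and rescaled states. The new variables $h$ and $z$ are running averages of the flow $q$ and the iterate $y$. The damping acts only on deviations from these averages, so it vanishes at equilibrium. Note that $h^{\bar a,s}=-h^{a,s}$ at all times.

A subscript $k$ denotes the value used or computed in steps 2 and 3 of round $k$, and $\hat y^i_k$ is the output of that round. Omitting the agent or port index denotes the stacked vector. Put
$$d^a=\tfrac12(y^i-y^j),\qquad v^a=\tfrac12(r^a+r^{\bar a}),$$
and define the *energy* and the *dissipation* as
$$E=\|x\|^2+\sum_s\gamma_s(\|h^s\|^2+\|z^s\|^2),\qquad D=\|d\|^2+\|v\|^2+\sum_s\delta_s(\|w^s\|^2+\|y-z^s\|^2).$$
The optimality condition of (8) is
$$\varepsilon g^i=\sum_{a\in i}r^a+\sum_s\delta_s(z^{i,s}-y^i),\qquad g^i\in\partial(f^i_k+\iota_{\mathcal Y})(y^i),\tag{10}$$
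where $\iota_{\mathcal Y}$ is the indicator function of $\mathcal Y$. For $y^\circ\in\mathcal Y$, let $E_k(y^\circ)$ be the energy obtained after subtracting $y^\circ$ from every $x^a_k$ and $z^{i,s}_k$.

The next two lemmas hold for every closed convex $\mathcal Y$ and all initial values of $x$ and $z$. Their constants are absolute.

**Lemma 1.** *(a) Consider two executions of a round on the same graph, possibly with different costs. If $E$, $D$ and the updated energy $E'$ are evaluated on the differences of their variables, then*
$$E'\le E-D-2\varepsilon\sum_i\langle y^i-\tilde y^i,g^i-\tilde g^i\rangle.$$

*(b) For every $y^\circ\in\mathcal Y$,*
$$E_k(y^\circ)\le C\Big(\eta\sum_i\|y^i_k-y^\circ\|^2+\eta NH^2+\ell D_k\Big).$$

*(c) For $\eta=2$ and $\mathcal Y=[-1,1]$, steps 1–4 form a zero-initialized passive protocol.*

*Proof.* See Appendix A.

The main estimate says that agents cannot disagree without dissipating energy, however the links are rearranged. Let $\operatorname{osc}_k=\max_{i,j\in\mathcal V_k}\|y^i_k-y^j_k\|$.

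**Lemma 2.** *Let Assumption 1 hold. Suppose that events are at least $\tau$ rounds apart and that each creates at most $b$ links. Then, for $0\le k_1\le k_2$,*
$$\sum_{k=k_1+\ell}^{k_2}\operatorname{osc}_k^2\le C\Lambda\sum_{k=k_1}^{k_2}D_k,\qquad\Lambda=\frac N\ell+b\sqrt\ell+\frac{b\ell}\tau.$$

*Proof.* See Appendix B.

For $\tau\ge N^{1/3}$, let $\ell$ be the largest power of two not exceeding $N^{2/3}$, and set
$$\Delta=\Big(\frac{N^{1/3}}\tau\Big)^{1/3},\qquad\varepsilon=\frac{R\Delta}{GN^{4/3}},\qquad H=R,\qquad T=\lceil\Delta N\tau\rceil.\tag{11}$$

**Theorem 2.** *Let Assumptions 1–3 hold with $\tau\ge N^{1/3}$, and run Algorithm 1 with these parameters. There is a constant $C$, depending only on $\eta$ and $b$, for which the following hold.*

*(a) For every round $K$ and every agent $i\in\mathcal V_K$,*
$$\frac{F_K(\hat y^i_K)-F_K^\star}N\le CGR\Big(\Delta+\frac1N\Big)+GR\,e^{-K/T}.$$

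*(b) For every interval $I$ of at least $T$ rounds and every choice of agents $i_k\in\mathcal V_k$,*
$$\frac1{|I|}\sum_{k\in I}\frac{F_k(y^{i_k}_k)-F_k^\star}N\le CGR\Big(\Delta+\frac1N\Big).$$

*Proof.* The parameters satisfy $\Lambda\le4bN^{1/3}$ and $\varepsilon GN\le R$. Fix $y^\circ\in\mathcal Y$ and write $E_k=E_k(y^\circ)$. Apply Lemma 1(a) against the constant execution with zero costs, $x^a=z^{i,s}=y^\circ$ and $h=0$. Departures and resets of $h$ do not increase $E_k$. By convexity,
$$E_{k+1}\le E_k-D_k-2\varepsilon\sum_i\big(f^i_k(y^i_k)-f^i_k(y^\circ)\big)+(\eta+1)R^2\,\mathbf 1_{\{\text{arrival at }k+1\}}.\tag{12}$$
In particular, $E_{k+1}\le E_k-D_k+CR^2$. Lemma 1(b) gives $E_k\le C(NR^2+\ell D_k)$. Since $\ell\le N$ and $E_0\le(\eta+1)NR^2$, induction shows that $E_k\le CNR^2$ for all $k$.

Let $I$ be an interval of $W$ rounds ending at $K$, and put $\bar D=\sum_{k\in I}D_k$. The Lipschitz property gives
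$$F_k(y^{i_k}_k)\le\sum_if^i_k(y^i_k)+GN\operatorname{osc}_k.$$
Bound $\operatorname{osc}_k$ by $R$ in the first $\ell$ rounds of $I$, and use Lemma 2 and the Cauchy–Schwarz inequality for the other rounds. Summing (12) yields
$$\sum_{k\in I}\big(F_k(y^{i_k}_k)-F_k(y^\circ)\big)\le\frac{CR^2}\varepsilon\Big(N+\frac W\tau\Big)+GNR\ell+CGN\sqrt{W\Lambda\bar D}-\frac{\bar D}{2\varepsilon}.$$
The last two terms together are at most $C\varepsilon G^2N^2\Lambda W$. Since $\ell\le N^{4/3}/\Delta=\Delta^2N\tau\le\Delta T$, the whole right-hand side is at most $CGRN\Delta(T+W)$.

Now let $y^\circ$ minimize $F_K$. For $k\in I$, the function $F_k-F_K$ is $bG(1+W/\tau)$-Lipschitz, and $1/\tau\le2N\Delta/T$. Consequently, both
$$\sum_{k\in I}\big(F_K(y^{i_k}_k)-F_K^\star\big)\qquad\text{and}\qquad\sum_{k\in I}\big(F_k(y^{i_k}_k)-F_k^\star\big)$$
are bounded by
$$M(W)=CGR\big[N\Delta(T+W+W^2/T)+W\big].$$
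Part (b) follows by splitting its interval into pieces with lengths between $T$ and $2T$.

For (a), follow the output $\hat y^i_K$ backwards in time, passing at each arrival to the neighbor from which it was copied. That neighbor was already present, since only one agent arrives at a time. This defines agents $i_k\in\mathcal V_k$ such that, with $\lambda=1-1/T$,
$$\hat y^i_K=\frac1T\sum_{j=0}^K\lambda^jy^{i_{K-j}}_{K-j}+\lambda^{K+1}\cdot0.$$
Use convexity, the identity $\lambda^j/T=T^{-2}\sum_{W>j}\lambda^{W-1}$, and the monotonicity of $M$. We obtain
$$F_K(\hat y^i_K)-F_K^\star\le\frac1{T^2}\sum_{W\ge1}\lambda^{W-1}M(W)+\lambda^{K+1}GNR.$$
The sums of $\lambda^{W-1}$, $W\lambda^{W-1}$ and $W^2\lambda^{W-1}$ are at most $T$, $T^2$ and $2T^3$, respectively. This proves (a). ∎

**Theorem 3.** *In the setting of Theorem 2, suppose that there are finitely many events. Then all $y^i_k$ and $\hat y^i_k$ converge to the same minimizer of the final problem.*

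*Proof.* See Appendix C.

To compare the two bounds, consider averaging on rings of $n$ agents under Assumption 3, with $G=R=2$ and $b=4$. For a passive protocol, take the supremum of the left-hand side of (2) over all such runs and all $k_0$. Let $\operatorname{Err}(n,\tau)$ be the infimum of this quantity over passive protocols.

**Corollary 1 (Cube-root law).** *For $n\ge15$,*
$$c\min\Big\{1,\Big(\frac{n^{1/3}}\tau\Big)^2\Big\}\le\operatorname{Err}(n,\tau)\le C\Big[\Big(\frac{n^{1/3}}\tau\Big)^{1/6}+\frac1{\sqrt n}\Big].$$
*Hence $\operatorname{Err}(n,\tau_n)\to0$ as $n\to\infty$ if and only if $\tau_n/n^{1/3}\to\infty$.*

*Proof.* The runs of Theorem 1 satisfy Assumption 3, because an event changes the sum of the signals by at most $6\le bG$. This gives the lower bound. For $\tau\ge n^{1/3}$, the upper bound follows from Lemma 1(c) and Theorem 2(b), since $F_k(y)-F_k^\star=\frac n2(y-\bar u_k)^2$ and $2n\tau\ge T$. For smaller $\tau$, use the protocol whose states and iterates are always zero. ∎

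### C. Discussion on the set-up and proposed algorithm

The quantity $\Lambda$ acts as an electrical resistance. Keeping a flow in motion for $\ell$ rounds lowers the resistance of a path from $N$ to $N/\ell$. Meanwhile, about $\ell/\tau$ links are created, and each adds a bounded resistance. The best balance gives $\Lambda\approx\sqrt{N/\tau}$ near the threshold, and a mixing time of about $N\Lambda$. This equals the renewal time $N\tau$ when $\tau=N^{1/3}$. There $\ell\approx\tau^2$, so the algorithm carries its flows through many events.

The results have three limits. First, the algorithm needs bounds on the size, the degree, the churn and the costs. Second, the two sides of Corollary 1 locate the same threshold, but they decay at different rates above it. Third, Theorem 1 concerns the iterates of passive protocols. It does not cover protocols that use identifiers, randomization or network coding [12]–[14], and randomized methods can compute approximate averages faster.

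## IV. Applications

### A. Consensus algorithms for open networks

Suppose that $N/2\le|\mathcal V_k|\le N$ and $N^{1/3}\le\tau\le N$, and that the signals lie in $\mathcal Y=[-1,1]$. Once the exponential term in Theorem 2(a) is at most $\Delta$, the following bounds hold for every agent, including one that has just arrived.

- *Average.* With $f^i_k(y)=\frac12(y-u^i_k)^2$, we have $|\hat y^i_k-\bar u_k|\le C\sqrt\Delta$.
- *Median.* With $f^i_k(y)=|y-u^i_k|$ and $0<\beta<\frac12$, the output is within $C\Delta/\beta$ of the interval between the quantiles of orders $\frac12\pm\beta$. Indeed, outside that interval the slope of $F_k/|\mathcal V_k|$ is at least $2\beta$ in absolute value.

Lemma 2 also applies to a closed network whose links change at every round.

**Theorem 4.** *Let $N$ fixed agents hold numbers $u^i$ with average $\bar u$. Let Assumption 1 hold, and suppose that at most $b$ links are created per round, where $1\le b\le N$. Run steps 1–4 with zero costs, $\mathcal Y=\mathbb R$, $H=0$, and $\ell$ the largest power of two not exceeding $\sqrt{N/b}$. Start from $x^a=z^{i,s}=u^i$ for $a\in i$, and $h=0$. The iteration is linear and, for an absolute constant $C$,*
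$$\sum_i(y^i_k-\bar u)^2\le2(\eta+1)\,2^{-k/(C\eta\sqrt b\,N^{3/2})}\sum_i(u^i-\bar u)^2.$$

*Proof.* By (9) and (10), the sum $\sum_ax^a+\sum_{i,s}\gamma_sz^{i,s}$ is constant. Hence $E_k:=E_k(\bar u)$ is the minimum of $E_k(y^\circ)$ over $y^\circ$. Lemma 1 gives
$$E_{k+1}\le E_k-D_k,\qquad E_k\le C(\eta N\operatorname{osc}_k^2+\ell D_k).$$
With $\tau=1$ we have $\ell\le\Lambda\le4\sqrt{bN}$. By Lemma 2,
$$WE_{k+\ell+W}\le\sum_{t=k+\ell}^{k+\ell+W-1}E_t\le C\eta N\Lambda\sum_{t\ge k}D_t\le C\eta N\Lambda E_k.$$
The energy therefore halves every $C\eta\sqrt b\,N^{3/2}$ rounds. Finally, $y^i_k$ is a convex combination of the $x^a_k$ and $z^{i,s}_k$, with weights at most $1$ and $\gamma_s$, respectively. Thus $\sum_i(y^i_k-\bar u)^2\le E_k$, while $E_0\le(\eta+1)\sum_i(u^i-\bar u)^2$. ∎

For bounded degree and $b=N$, this recovers the quadratic order of [8]. It improves on that order whenever $b=o(N)$.

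### B. Learning over open networks

Let agent $i$ hold $m_i$ examples, with features $\|a_{ij}\|\le1$ and labels $b_{ij}\in\{-1,1\}$. Let $\mathcal Y$ be the ball of radius $R/2$ about the origin, and let
$$f^i(y)=\frac1{m_i}\sum_{j=1}^{m_i}\log\big(1+e^{-b_{ij}a_{ij}^\top y}\big).$$
Assumption 2 holds with $G=1$, without regularization. For the sizes and churn rates of Section IV-A, every agent eventually has excess empirical risk at most $CR\Delta$ on the data currently in the network. The constant does not depend on the dimension or on how different the local data sets are. Each link carries two vectors per round in each direction, and each agent stores $O(\eta\log N)$ vectors.

## V. Conclusions

On connected networks of bounded degree, passive protocols can track the optimum with vanishing error exactly when the time between events grows faster than the cube root of the network size. The obstruction already appears for averaging on a ring. Above the threshold, Damped Open ADMM handles all convex Lipschitz costs on a compact convex set.

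It remains to find the exact order of the error above the threshold, the threshold for unbounded degrees, and a tuning that does not require $N$ and $\tau$.

## Appendix: Proofs of Lemmas 1–2 and Theorem 3

### A. Proof of Lemma 1

In part (a), all variables denote differences between the two executions, and primes denote updated values. Expanding squares gives
$$\gamma_s\|(z^{i,s})'\|^2=\gamma_s\|z^{i,s}\|^2-2\delta_s\langle y^i,z^{i,s}-y^i\rangle-\delta_s\Big(2-\frac1{2s}\Big)\|y^i-z^{i,s}\|^2.$$
Combining this with $x^a=y^i+r^a$ and (10), we get for each agent
$$\begin{aligned}&\sum_{a\in i}(\|y^i\|^2+\|r^a\|^2)+\sum_s\gamma_s\|(z^{i,s})'\|^2\\&\quad\le\sum_{a\in i}\|x^a\|^2+\sum_s\gamma_s\|z^{i,s}\|^2-2\varepsilon\langle y^i,g^i\rangle-\sum_s\delta_s\|y^i-z^{i,s}\|^2.\end{aligned}\tag{13}$$

Next, $\sum_s\delta_s\le\frac12$ implies $\|\sum_s\delta_sw^{a,s}\|^2\le\frac12\sum_s\delta_s\|w^{a,s}\|^2$. Since $q^a-h^{a,s}=w^{a,s}$, it follows that
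$$\Big\|q^a-\sum_s\delta_sw^{a,s}\Big\|^2+\sum_s\gamma_s\Big\|h^{a,s}+\frac{w^{a,s}}{2s}\Big\|^2\le\|q^a\|^2+\sum_s\gamma_s\|h^{a,s}\|^2-\sum_s\delta_s\|w^{a,s}\|^2.$$
The projection in step 4 is nonexpansive. Vectors that are even under $a\mapsto\bar a$ are orthogonal to those that are odd. Summing over the two ports of a link, or over one free port, therefore gives
$$\begin{aligned}&\sum_a\Big(\|(x^a)'\|^2+\sum_s\gamma_s\|(h^{a,s})'\|^2\Big)\\&\quad\le\sum_a\Big(\|y^{i(a)}\|^2+\|r^a\|^2+\sum_s\gamma_s\|h^{a,s}\|^2-\|d^a\|^2-\|v^a\|^2-\sum_s\delta_s\|w^{a,s}\|^2\Big),\end{aligned}\tag{14}$$
where $i(a)$ is the agent that owns port $a$. Adding (13) and (14) over the network proves (a).

For (b), use $1/\delta_s\le8\ell$, the bound $\|h^{a,\ell}\|\le H$, and the identities
$$x^a=y^i+v^a+w^{a,\ell}+h^{a,\ell},\qquad h^{a,s}=h^{a,\ell}+w^{a,\ell}-w^{a,s},\qquad z^{i,s}=y^i-(y^i-z^{i,s}).$$

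For (c), let $z$ be the private state, and use the weights $\gamma_s$ in the norms. At each port, the local step replaces $(x^a,0,h^a)$ by $(y^i,r^a,h^a)$, ignoring the padding coordinate. Then (13) gives (P1). The link step first replaces $h$ by its odd part, which is nonexpansive and has no effect on actual runs. It then performs the updates of $x$ and $h$ in step 4, and (14) gives (P2). Conditions (P3)–(P5) follow directly from the algorithm. ∎

### B. Proof of Lemma 2

Put $\bar D=\sum_{k=k_1}^{k_2}D_k$ and $\mu_s=(s\ell)^{1/4}\sqrt{\bar D}$. For a scalar sequence, write
$$[\![\alpha]\!]=\Big(\sum_{t=k_1+\ell}^{k_2}\alpha_t^2\Big)^{1/2}.$$
For every delay $0\le j\le\ell$, the definition of $D$ gives
$$\big[\!\big[\,\|w^s_{t-j}\|\,\big]\!\big],\quad\big[\!\big[\,\|y_{t-j}-z^s_{t-j}\|\,\big]\!\big]\ \le\ \sqrt{\bar D/\delta_s}=\sqrt8\,\mu_s.\tag{15}$$

Call a link *$s$-old* at time $t$ if it exists throughout rounds $t-s,\dots,t$. For an agent present during these rounds, put $\bar y^{i,s}_t=\frac1s\sum_{k=t-s+1}^ty^i_k$. Define
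$$A_s(t)^2=\sum_{s\text{-old links }ij}\|\bar y^{i,s}_t-\bar y^{j,s}_t\|^2,\qquad B_s(t)^2=\sum_i\|\bar y^{i,s}_t-\bar y^{i,2s}_t\|^2.$$
The second quantity is defined for $s<\ell$, and its sum ranges over agents that have a $2s$-old link.

*Step 1: estimates at one scale.* We claim that
$$[\![A_s]\!]\le C\mu_s/s,\qquad[\![B_s]\!]\le C\mu_s.\tag{16}$$
Let port $a$ belong to a link $ij$ that exists at rounds $k-1$ and $k$. Computing $\frac12(x^a_k-x^{\bar a}_k)$ from the definitions and from (9) gives
$$d^a_k+q^a_k=q^a_{k-1}-\sum_\sigma\delta_\sigma w^{a,\sigma}_{k-1},$$
where $\sigma$ ranges over the scales. For an $s$-old link, this implies
$$\frac s2(\bar y^{i,s}_t-\bar y^{j,s}_t)=-(q^a_t-q^a_{t-s})-\sum_\sigma\delta_\sigma\sum_{k=t-s}^{t-1}w^{a,\sigma}_k.\tag{17}$$
We bound each term in the Euclidean norm over $s$-old links, followed by $[\![\cdot]\!]$.

- We have $q^a=w^{a,s}+h^{a,s}$, and $h^{a,s}$ moves by at most $\|w^{a,s}\|/(2s)$ per round. By (15), the term $q_t-q_{t-s}$ has norm at most $C\mu_s$.
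- The scales $\sigma\ge s$ contribute at most
$$s\sum_{\sigma\ge s}\sqrt{\delta_\sigma\bar D}\le Cs(s\ell)^{-1/4}\sqrt{\bar D}\le C\mu_s.$$
- For $\sigma<s$, the variable $h^{a,\sigma}$ is never projected. Hence
$$\delta_\sigma\sum_{k=t-s}^{t-1}w^{a,\sigma}_k=\gamma_\sigma\big(q^a_t-q^a_{t-s}-w^{a,\sigma}_t+w^{a,\sigma}_{t-s}\big).$$
This has norm at most $C\gamma_\sigma\mu_s$, and $\sum_\sigma\gamma_\sigma\le1$.

Inserting these bounds in (17) proves the first part of (16). The second part follows from (15) and the identities
$$\bar y^{i,s}_t-\bar y^{i,2s}_t=\frac1{2s}\sum_{k=t-s+1}^t(y^i_k-y^i_{k-s}),$$
$$y^i_k-y^i_{k-s}=(y^i_k-z^{i,s}_k)-(y^i_{k-s}-z^{i,s}_{k-s})+\frac1{2s}\sum_{j=k-s}^{k-1}(y^i_j-z^{i,s}_j).$$

*Step 2: decomposition along a path.* Fix $t$. Choose a simple path $i_0,\dots,i_m$ in $\mathcal G_t$ between two agents that attain $\operatorname{osc}_t$, and number its links $e=1,\dots,m$. For a quantity $\xi$ defined on agents, write $\nabla\xi(e)=\xi^{i_e}-\xi^{i_{e-1}}$.

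Let $\mathcal B_s$ consist of $0$, $m+1$, and the indices of the links that are not $s$-old. Any $s$ consecutive rounds contain at most $1+s/\tau$ events, so
$$|\mathcal B_s|\le\beta_s:=3b(1+s/\tau).$$
Define
$$\phi_s(e)=\min\Big\{1,\frac{\operatorname{dist}(e,\mathcal B_s)}s\Big\},\qquad S_s=\sum_{e=1}^m\phi_s(e)\nabla\bar y^s_t(e).$$
Only $s$-old links contribute to $S_s$, and $0\le\phi_{2s}\le\phi_s\le1$. At the two extreme scales,
$$\|y^{i_m}_t-y^{i_0}_t-S_1\|\le2\sqrt{\beta_1}\,\|d_t\|,\qquad\|S_\ell\|\le\sqrt N A_\ell(t).$$
Between consecutive scales, summation by parts gives
$$S_s-S_{2s}=\sum_{e=1}^m(\phi_s-\phi_{2s})(e)\nabla\bar y^s_t(e)+\sum_{e=0}^m\big(\phi_{2s}(e)-\phi_{2s}(e+1)\big)\big(\bar y^{i_e,s}_t-\bar y^{i_e,2s}_t\big).$$
Each sum has at most $4s\beta_{2s}$ nonzero terms. In the first, the coefficients are at most $1$ and the links are $s$-old. In the second, the coefficients are at most $1/(2s)$ in absolute value, and each agent has a $2s$-old link. By the Cauchy–Schwarz inequality,
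$$\operatorname{osc}_t\le2\sqrt{\beta_1}\,\|d_t\|+\sum_{s<\ell}2\sqrt{s\beta_{2s}}\Big(A_s(t)+\frac{B_s(t)}{2s}\Big)+\sqrt N A_\ell(t).$$
The right-hand side no longer depends on the path. Applying $[\![\cdot]\!]$ and (16) gives
$$[\![\operatorname{osc}]\!]\le C\sqrt{\bar D}\Big[\sqrt b\sum_s\Big(\frac1{\sqrt s}+\frac1{\sqrt\tau}\Big)(s\ell)^{1/4}+\sqrt{\frac N\ell}\Big].$$
Both sums over $s$ are geometric. The bracket is therefore at most
$$C\big(\sqrt b\,\ell^{1/4}+\sqrt{b\ell/\tau}+\sqrt{N/\ell}\big),$$
and squaring proves the lemma. ∎

### C. Proof of Theorem 3

We first construct a fixed point for the final network. Extend each cost to a convex $G$-Lipschitz function on $\mathbb R^p$, and let $y^\star$ be a minimizer of the final problem. There are subgradients $\nu^i\in\partial f^i(y^\star)$ whose mean $\bar\nu$ is such that $-\bar\nu$ is normal to $\mathcal Y$ at $y^\star$. The vectors $g^i=\nu^i-\bar\nu$ belong to $\partial(f^i+\iota_{\mathcal Y})(y^\star)$, sum to zero, and have norm at most $2G$.

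Route the vectors $\varepsilon g^i$ along a spanning tree. This gives a flow $q_\star$ with
$$q_\star^{\bar a}=-q_\star^a,\qquad\sum_{a\in i}q_\star^a=\varepsilon g^i.$$
One side of each tree link contains at most $N/2$ agents, so $\|q_\star^a\|\le\varepsilon GN\le H$. The state
$$x^a=y^\star+q_\star^a,\qquad h^{a,s}=q_\star^a,\qquad z^{i,s}=y^\star$$
is then a fixed point with $D=0$.

Apply Lemma 1(a) against this fixed point. By monotonicity of subdifferentials, the states are bounded and $\sum_kD_k<\infty$. Since $D$ is continuous in the state, some cluster point has $D=0$.

At that cluster point, all $y^i$ agree, $r^a=q^a=h^{a,s}$, and $z^{i,s}=y^i$. It is therefore a fixed point of (9). Summing (10) gives $\sum_ig^i=0$, so its common iterate is a minimizer. By Lemma 1(a), the weighted distance to this fixed point is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. Thus all $y^i_k$ converge to that minimizer, and so do their exponential averages $\hat y^i_k$. ∎
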